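# Clique minors and the sample size of graph-based semi-supervised linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlabeled data and a graph on the features are both used to improve linear discriminant analysis when labels are scarce. In this paper, we study how many observations an efficient classifier needs for a given graph. We consider two Gaussian classes in dimension $p$ whose unknown precision matrix is supported on the graph, with no condition on its eigenvalues and no sparsity of the means. For every graph, we prove an upper bound for a polynomial-time classifier and a lower bound for low-degree polynomials. The bounds agree up to logarithmic factors for sparse graphs, decomposable graphs, inhomogeneous random graphs and graphs of overlapping pathways. With $n$ labels, the total sample size is then $p+h^2\min(1,h/n^2)$, where $h$ is the order of the largest clique minor. In particular, a given sparse graph reduces the number of unlabeled observations from about $p^2$ to about $p$. Sparsity alone does not have this effect: for an unknown graph of maximum degree three, low-degree classifiers with few labels need at least about $p^{4/3}$ observations.

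*Keywords:* Gaussian graphical models, Graph minors, Low-degree polynomials, Semi-supervised learning

## 1. Introduction

Linear discriminant analysis (LDA) requires a number of labeled observations proportional to the dimension $p$, unless further information is available. Sparsity of the discriminant vector is one source of information [6,20], and sparsity of the precision matrix is another [10]. Unlabeled observations are a third, and they are often far cheaper than labeled ones.

Liu, Yu and Liu [18] brought these ideas together in their graph-based sparse LDA. They noted that the within-class precision matrix and the overall precision matrix differ by a rank-one matrix formed from the discriminant vector, and they used this relation to motivate a semi-supervised method. Their experiments suggest that its success depends on the amount of unlabeled data relative to the complexity of the graph. Their theory covers labeled data only. It leaves open what the relevant complexity is, and how much unlabeled data a given graph calls for.

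Existing theory for unlabeled data falls roughly into two groups. The first treats spherical or known covariance matrices; see, e.g., [2]. The second allows an unknown covariance matrix, in which case second moments no longer identify the classes. For well separated classes, Davis et al. [9] showed that nearly $p$ observations suffice in exponential time, whereas their efficient method needs about $p^2$. They conjectured that this gap is intrinsic and gave low-degree evidence for it. Guarantees with fewer observations rely on sparsity [3,26] or on a good initial value [7]. To our knowledge, the effect of a conditional independence graph on this gap has not been determined.

For sparse regression, Kelner et al. [16] showed that treewidth decides when a preconditioned Lasso can handle ill-conditioned Gaussian designs. We borrow two of their ideas: orthogonalizing along recursive separators, and transferring hard instances through graph minors. The graph parameter that governs our problem turns out to be different.

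In this paper, we propose a polynomial-time classifier whose sample size is controlled by a width $b$ of the graph. We also prove a lower bound in terms of the order $h$ of the largest clique minor. For several broad classes of graphs, we show that the two bounds coincide up to logarithmic factors. With $n$ labels, the required total number of observations is then

$$
p+\tau_n(h),\qquad\text{where}\quad \tau_n(t)=t^2\min(1,\,t/n^2). \tag{1}
$$

Thus the computational gap disappears when $h\lesssim\sqrt p$, and additional labels start to replace unlabeled data only when $n$ exceeds $\sqrt h$. We further show that a given graph and an unknown graph of the same degree lead to polynomially different sample sizes.

The results have two limitations. The lower bounds concern low-degree polynomials, a standard model of efficient computation [22], rather than all polynomial-time algorithms. Also, although both bounds hold for every graph, we prove that they match only for the classes in Section 4.3.

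Section 2 introduces the setting and the graph quantities, and Section 3 describes the classifier. Section 4 states the theoretical results, and Section 5 contains some discussion. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Setting and motivation

The label $Y$ takes the values $\pm1$ with equal probability, and $X\mid Y\sim\mathcal N(\mu_0+Y\mu,\Sigma)$ in $\mathbb R^p$. Put $\Omega=\Sigma^{-1}$ and $\Delta=\mu^\top\Omega\mu$. The Bayes error is $Q^*=\Phi(-\sqrt\Delta)$. We observe $n\ge1$ labeled and $m$ unlabeled independent points, and write $N=n+m$.

Let $\mathbb S$ be the space of symmetric $p\times p$ matrices with the Frobenius inner product. For a graph $\mathcal G$ on the features, let $\mathbb S_{\mathcal G}$ be the subspace of matrices whose off-diagonal entries vanish outside the edges. Fix $0<\Delta_0\le\Delta_1<\infty$, and let $\mathcal P(\mathcal G)$ consist of all models with $\Omega\in\mathbb S_{\mathcal G}$ and $\Delta\in[\Delta_0,\Delta_1]$.

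Positive constants $c,C$ depend only on $\Delta_0,\Delta_1$ and may change from line to line. For matrices and linear maps, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Hilbert–Schmidt norms. The orthogonal projection onto a subspace $E$ is $P_E$.

Let $\tilde\Omega=(\Sigma+\mu\mu^\top)^{-1}$ be the overall precision matrix. The vector $\beta=\tilde\Omega\mu=\Omega\mu/(1+\Delta)$ is a Bayes direction, and Proposition 1 of [18] can be written as

$$
\tilde\Omega+(1+\Delta)\beta\beta^\top=\Omega\in\mathbb S_{\mathcal G}. \tag{2}
$$

We read (2) as a dichotomy. If $\beta\beta^\top$ is far from $\mathbb S_{\mathcal G}$, then the part of $\tilde\Omega$ outside $\mathbb S_{\mathcal G}$ carries information on $\beta$. If $\beta\beta^\top$ is close to $\mathbb S_{\mathcal G}$, then the fourth cumulant of the data only has to be estimated on that subspace. Separators of the graph reduce the subspace further.

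### 2.2. Two measures of graph complexity

The *Hadwiger number* $h=h(\mathcal G)$ is the largest number of disjoint connected vertex sets that are pairwise joined by an edge. Such sets form a clique minor.

Our second measure is based on nested dissection [13]. A *dissection* of $\mathcal G$ is a rooted forest whose nodes $s$ carry sets $R_s$ that partition the features. We require that the two ends of each edge lie in comparable nodes, meaning that the nodes are equal or one is an ancestor of the other. Nodes with empty sets are suppressed.

The *torso* at $s$ is the graph on $R_s$ in which two features are adjacent if $\mathcal G$ joins them by an edge, or by a path whose interior lies in strict descendants of $s$. The *height* $H$ is the largest number of nodes on a path from a root to a leaf. The *width* $b$ is defined by

$$
b^2=\max_s\ \{\text{number of vertices plus number of edges of the torso at } s\}.
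$$

We always have $1\le b\le p$. For a graph with $e$ edges, the dissection with one node has $H=1$ and $b^2=p+e$.

### 2.3. Graph-based filters

Fix a dissection and a positive definite $K\in\mathbb S_{\mathcal G}$. Let $x_j$ be the $j$th column of $K^{-1/2}$, and put

$$
L=K^{-1/2}\mathbb S_{\mathcal G}K^{-1/2},\qquad \mathcal H(U)=\operatorname{span}\{x_j:j\in U\}.
$$

Let $A_s$ be the union of the sets carried by the strict ancestors of $s$. Let $P_s$ be the projection onto $\mathcal H(A_s\cup R_s)\cap\mathcal H(A_s)^\perp$, and take an orthonormal basis $(E_k)$ of $L_s=P_sLP_s$. Let $J_s$ be the span of the eigenvectors of $\sum_kE_k^2$ with eigenvalue larger than $b$, and put $\bar P_s=P_s-P_{J_s}$.

We attach two families $(B_k)$ of matrices to $s$. The first is $(\bar P_sE_k\bar P_s)$. The second is an orthonormal basis of $P_{J_s}\mathbb SP_{J_s}$. Each family defines a *filter* $\Pi(B)=\sum_k\langle B_k,B\rangle B_k$, so there are at most $2p$ filters.

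**Proposition 1.** *Every filter satisfies, for all $B\in\mathbb S$,*

$$
\sum_k\langle B_k,B\rangle^2\le\|B\|_F^2,\qquad \sum_k\|B_k\|_F^2\le b^2,\qquad \Big\|\sum_kB_k^2\Big\|\le b. \tag{3}
$$

*If $v$ is a unit vector with $\|P_{L^\perp}(vv^\top)\|_F\le1/(8H)$, then some filter satisfies $v^\top\Pi(vv^\top)v\ge2^{-16}H^{-2}$.*

## 3. Method implementation

By erasing labels if necessary, we assume $n\le N/4$. This affects only the constants in our results. We pair each labeled point with its own unlabeled point, and form six batches of size $\lfloor N/12\rfloor$ from the remaining unlabeled points. Let $S_1,S_2$ be the sample covariance matrices of the first two batches, and let $\bar x$ be the mean of the first.

*Step 1 (Standardization).* Find $K\in\mathbb S_{\mathcal G}$ such that

$$
S_1^{-1}/2\preceq K\preceq2(1+\Delta_1)S_1^{-1}.
$$

Construct the filters, and transform each observation to $W=K^{-1/2}S_1^{-1}X$.

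*Step 2 (Moment estimation).* Split the labeled points into three groups of size $\lfloor n/3\rfloor$. Let $u_1,u_2,u_3$ be the group averages of $Y(W-W')$, where $W'$ is the unlabeled partner of $W$. From four unlabeled points, form $V=(W_1-W_2)/\sqrt2$, $V'=(W_3-W_4)/\sqrt2$ and

$$
F=VV'^\top+V'V^\top,\qquad F'=VV^\top-V'V'^\top .
$$

For $j\in\{3,\dots,6\}$, let $\hat{\mathcal C}_j$ be the average over disjoint quadruples in batch $j$ of the operator $B\mapsto(\langle F,B\rangle F-\langle F',B\rangle F')/2$.

*Step 3 (Candidate directions).* Collect the following unit vectors:

- (a) an eigenbasis of $M_0=P_{L^\perp}(K^{-1/2}S_2^{-1}K^{-1/2})$;
- (b) for each filter, an eigenbasis of the matrix $\hat M\in\mathbb S$ that is the leading unit eigenvector of $\Pi\hat{\mathcal C}_3\Pi$;
- (c) for each filter, the leading left singular vector of $\mathcal A_1\hat{\mathcal C}_3\mathcal A_2^*$, where $\mathcal A_i(B)=\Pi(B)u_i$.

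*Step 4 (Selection and refinement).* Choose the candidate $q$ that maximizes $q^\top\hat{\mathcal C}_4(qq^\top)q$. For $j=5$ and then $j=6$, replace $q$ by $\hat{\mathcal C}_j(qq^\top)q$, normalized to unit length. Choose $\hat v=\pm q$ so that $\hat v^\top u_3\ge0$, and return

$$
\hat g(x)=\operatorname{sign}\{\hat v^\top K^{1/2}(x-\bar x)\}.
$$

If a step is undefined, we return an arbitrary classifier. The procedure consists of linear algebra and one semidefinite feasibility problem, so it runs in polynomial time. Cumulant eigenmatrices and the iteration in Step 4 come from independent component analysis [8,14].

## 4. Theoretical properties

### 4.1. Convergence rate

Let $Q(\hat g)$ be the misclassification rate of $\hat g$, conditional on the training data.

**Theorem 1** (Convergence rate). *Given any graph $\mathcal G$ and a dissection of height $H$ and width $b$, suppose that*

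$$
N\ge C(H\ln N)^C\{p+\tau_n(b)\}. \tag{4}
$$

*Then, uniformly over $\mathcal P(\mathcal G)$,*

$$
\mathrm E\,Q(\hat g)-Q^*\le C\,\frac{p+\ln N}{N}+Ce^{-cn}.
$$

Under (4), a logarithmic number of labels therefore gives the rate $p/N$ of ordinary LDA with all $N$ points labeled, apart from the term $(\ln N)/N$.

### 4.2. Lower bound

Draw the parameters from a prior, and let $(X_0,Y_0)$ be a test point. Following [22], define

$$
\operatorname{Corr}_D=\sup_f\ \mathrm E(Y_0f)\big/\sqrt{\mathrm Ef^2}.
$$

Here $f$ ranges over polynomials of degree at most $D$ in $X_0,\dots,X_N$, whose coefficients may depend arbitrarily on the $n$ observed labels. The Bayes score has correlation $\{\Delta/(1+\Delta)\}^{1/2}$ with $Y_0$. When $\operatorname{Corr}_D\to0$, no such polynomial predicts $Y_0$ asymptotically better than the constant zero in mean square.

**Theorem 2** (Clique minors). *For every graph $\mathcal G$, all $n,D\ge1$ and all $m\ge0$, there is a prior on $\mathcal P(\mathcal G)$ such that*

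$$
\operatorname{Corr}_D^2\le CD^8\left\{\frac{N}{p+\tau_n(h)}\right\}^{1/6}.
$$

### 4.3. Sharpness

We call $\mathcal G$ a *pathway graph with overlap $d$* if it has the following form. The features are partitioned into modules of arbitrary sizes, each at least $\ln p$. Pathways are unions of modules, and each module lies in between one and $d$ pathways. Two features are adjacent when they share a pathway.

**Theorem 3** (Width and clique minors). *In each of the following cases, a dissection with $H=O(\ln p)$ and the stated width can be computed in polynomial time.*

1. *If $\mathcal G$ is decomposable, then $b\le h$.*
2. *If the edges of $\mathcal G$ are independent, with arbitrary probabilities of at least $2\ln p/p$, then $b\le C\sqrt{\ln p}\,(h+\sqrt p)$ with probability tending to one.*
3. *If $\mathcal G$ is a pathway graph with overlap $d$, then $b\le Cd(\ln p)^6h$.*

We have $\tau_n(\lambda t)\le\lambda^3\tau_n(t)$ for $\lambda\ge1$, and $\tau_n(\sqrt p)\le p$. Theorems 1–3 therefore give our main conclusion.

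**Corollary 1.** *Let $p\to\infty$. Suppose that $\mathcal G$ has $p(\ln p)^{O(1)}$ edges, or is as in Theorem 3 with $d=(\ln p)^{O(1)}$. Put $N^*=p+\tau_n(h)$. For a sufficiently large constant $C'$, the following statements hold, with probability tending to one when the graph is random.*

1. *If $n\to\infty$ and $N\ge N^*(\ln p)^{C'}$, then a polynomial-time classifier attains the Bayes error asymptotically, uniformly over $\mathcal P(\mathcal G)$.*
2. *If $N=o(N^*/D^{48})$, then $\operatorname{Corr}_D\to0$ under some priors on $\mathcal P(\mathcal G)$.*

**Table 1.** The sample size $N^*$ for a logarithmic number of labels, up to logarithmic factors. The third row uses [11].

| Graph | $N^*$ |
|---|---|
| Bounded average degree | $p$ |
| Blocks of size $k$, or the AR($k$) band | $p+k^2$ |
| Erdős–Rényi with average degree $k\ge2\ln p$ | $pk$ |
| Complete | $p^2$ |

Table 1 shows that the degree and the number of edges do not determine the sample size. At degree about $\sqrt p$, a band needs about $p$ observations and a random graph needs about $p^{3/2}$. Treewidth does not determine it either, since bounded-degree expanders and complete graphs both have treewidth of order $p$.

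### 4.4. Unknown graphs

By Theorem 1, about $pd$ observations suffice for a given graph of maximum degree $d$. The next result shows that more are needed when only the degree is known.

**Theorem 4** (Unknown graph). *Let $3\le d\le\sqrt p$. For all $n,D\ge1$ and $m\ge0$, there is a prior on the union of the classes $\mathcal P(\mathcal G)$ over graphs of maximum degree at most $d$ such that*

$$
\operatorname{Corr}_D^2\le CD^8\,\frac{\max(n,m^{1/4})}{(pd)^{1/3}}.
$$

With few labels, low-degree classifiers thus need at least about $(pd)^{4/3}$ unlabeled observations.

## 5. Discussion

For the graphs in Corollary 1, the Hadwiger number is the graph complexity that governs the use of unlabeled data. For an arbitrary graph, our results place the sample size between $p+\tau_n(h)$ and $p+\tau_n(b)$, up to powers of $H$ and logarithms. We do not claim that the lower end is always correct. We also do not know whether the exponent $4/3$ in Theorem 4 is sharp.

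The hard instances use strongly correlated features when the minor is not an actual clique, so eigenvalue assumptions could change the answer. For decomposable graphs the largest minor is a clique, and the hard instances have condition number $1+\Delta$. Finally, low-degree bounds can fail to predict the power of other algorithms in nearly noiseless problems [15,27]. In our setting the Bayes error is bounded away from zero.

## Appendix. Proofs of the theoretical results

### A.1. Proof of Proposition 1

The Gram matrix of the vectors $x_j$ is $K^{-1}$. The Gaussian Markov property therefore gives the following fact. If $A$ separates $U$ from $U'$ in $\mathcal G$, then the projections of $\mathcal H(U)$ and $\mathcal H(U')$ onto $\mathcal H(A)^\perp$ are orthogonal.

For incomparable nodes $s,s'$, apply this fact with $A$ equal to the union over their common ancestors. It gives $P_sP_{s'}=0$. The same holds by construction for distinct comparable nodes. For $j\in R_s$, the vector $x_j$ lies in the sum of the ranges attached to $s$ and its ancestors. Hence $\sum_sP_s=I$. The space $L$ is spanned by the matrices $x_ix_j^\top+x_jx_i^\top$ with $i=j$ or $ij$ an edge. It follows that

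$$
P_sBP_{s'}=0\qquad\text{for } B\in L \text{ and incomparable } s,s'. \tag{A.1}
$$

We next show that $\dim L_s\le b^2$. We have $P_sx_j=0$ unless $j$ belongs to $s$ or to a descendant of $s$. Let $U$ be a component of the subgraph on the features of the strict descendants. Its outside neighbors lie in $A_s\cup R_s$. By the Markov property, $P_sx_j$ for $j\in U$ is a combination of the vectors $P_sx_i$ with $i\in R_s$ adjacent to $U$. These features $i$ form a clique of the torso. Thus $L_s$ lies in the span of the matrices $P_s(x_ix_j^\top+x_jx_i^\top)P_s$ indexed by the vertices and edges of the torso, as required.

Now $T=\sum_kE_k^2$ has trace at most $b^2$, so $\dim J_s\le b$. For the first family, (3) follows from Bessel's inequality, from $\dim L_s\le b^2$, and from

$$
\sum_k(\bar P_sE_k\bar P_s)^2\preceq\bar P_sT\bar P_s\preceq bI.
$$

For the second family, it follows from orthonormality and $\sum_kB_k^2=(\dim J_s+1)P_{J_s}/2$.

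Finally, put $\epsilon=\|P_{L^\perp}(vv^\top)\|_F$ and $w_s=\|P_sv\|^2$. By (A.1), incomparable pairs contribute at most $\epsilon^2$ to $\sum_{s,s'}w_sw_{s'}=1$. Comparable pairs contribute at most $2H\max_sw_s$. Hence some $s$ has $w_s\ge1/(4H)\ge2\epsilon$.

If $\|P_{J_s}v\|^2\ge w_s/64$, the second filter at $s$ gives

$$
v^\top\Pi(vv^\top)v=\|P_{J_s}v\|^4\ge2^{-12}w_s^2.
$$

Otherwise, $\bar P_svv^\top\bar P_s$ is within Frobenius distance $w_s/4$ of $P_svv^\top P_s$. The latter has norm $w_s$ and is within distance $\epsilon$ of $L_s$. The first filter then gives

$$
v^\top\Pi(vv^\top)v=\|P_{L_s}(\bar P_svv^\top\bar P_s)\|_F^2\ge(w_s/4)^2.\qquad\square
$$

### A.2. Proof of Theorem 1

We may assume that $n$ and $N$ exceed a large constant, since otherwise the bound is trivial. Put $\ell=\ln N$ and $\eta=\{(p+\ell)/N\}^{1/2}$. We call a quantity *negligible* if it is at most $c_0H^{-12}$, where $c_0$ can be made as small as needed by enlarging the constant in (4).

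By sub-Gaussian mean and covariance concentration [25], with probability at least $1-N^{-2}$,

$$
(1-C\eta)\tilde\Omega\preceq S_1^{-1}\preceq(1+C\eta)\tilde\Omega,\qquad \|\Omega^{1/2}(\bar x-\mu_0)\|\le C\eta.
$$

We condition on a first batch with these properties. Since $\tilde\Omega\preceq\Omega\preceq(1+\Delta)\tilde\Omega$, the matrix $\Omega$ is strictly feasible in Step 1. Every feasible $K$ satisfies $c\Omega\preceq K\preceq C\Omega$.

Up to translation, $W$ equals $Ya$ plus independent Gaussian noise with covariance at most $CI$, where $a=K^{-1/2}S_1^{-1}\mu$. Moreover,

$$
c\le\|a\|\le C,\qquad\|a-K^{-1/2}\beta\|\le C\eta. \tag{A.2}
$$

Put $v=a/\|a\|$ and $\mathcal C(B)=(a^\top Ba)aa^\top$.

We use two inequalities from [24]. Let $Z$ be a centered random matrix with dimensions at most $N^2$, and put $\sigma^2=\max(\|\mathrm EZZ^\top\|,\|\mathrm EZ^\top Z\|)$. If $Z$ is Gaussian, then $\|Z\|\le C\sigma\sqrt\ell$ with probability at least $1-N^{-5}$. If $Z$ is a sum of independent centered terms of norm at most $R$, the same holds with the bound $C(\sigma\sqrt\ell+R\ell)$.

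**Lemma 1.** *Let $\mathcal A,\mathcal B$ be fixed linear maps from $\mathbb S$ to Euclidean spaces of dimension at most $p^2$, and put $Z=\mathcal A(\hat{\mathcal C}_j-\mathcal C)\mathcal B^*$. Then $\mathrm E\|Z\|_F^2\le C\|\mathcal A\|_F^2\|\mathcal B\|_F^2/N$. With probability at least $1-N^{-4}$,*

$$
\|Z\|\le C\ell^3\left(\frac{\|\mathcal A\|_F\|\mathcal B\|+\|\mathcal A\|\|\mathcal B\|_F}{\sqrt N}+\frac{\|\mathcal A\|_F\|\mathcal B\|_F}{N}\right).
$$

*Proof.* The vector $V$ is $\xi a$ plus Gaussian noise, where $\xi=(Y_1-Y_2)/\sqrt2$ has variance $1$ and fourth cumulant $-1$. With $\Gamma=\operatorname{var}(V)\preceq CI$, we get

$$
\mathrm E\langle F,B\rangle^2=4\operatorname{tr}(B\Gamma B\Gamma),\qquad \mathrm E\langle F',B\rangle^2=4\operatorname{tr}(B\Gamma B\Gamma)-2(a^\top Ba)^2.
$$

Thus $\mathrm E\hat{\mathcal C}_j=\mathcal C$. Both inner products are quadratic polynomials in independent signs and Gaussian variables. By hypercontractivity, their $L^r$ norms are at most $Cr\|B\|_F$ for $r\ge2$. By Minkowski's inequality, the $L^r$ norm of $\|\mathcal AF\|$ is at most $Cr\|\mathcal A\|_F$.

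Put $Z_1=(\mathcal AF)(\mathcal BF)^\top$ and $R=\|\mathcal A\|_F\|\mathcal B\|_F$. By the Cauchy–Schwarz inequality, the $L^r$ norm of $\|Z_1\|_F$ is at most $Cr^2R$, and

$$
\|\mathrm EZ_1Z_1^\top\|\le C\|\mathcal A\|^2\|\mathcal B\|_F^2,\qquad\|\mathrm EZ_1^\top Z_1\|\le C\|\mathcal A\|_F^2\|\mathcal B\|^2.
$$

The same bounds hold with $F'$ in place of $F$. The case $r=2$ gives the first claim. For the second, truncate each summand at norm $C\ell^2R$. This changes it with probability at most $N^{-20}$ and changes its mean by at most $CRN^{-10}$. The bound for sums stated above completes the proof. $\square$

**Lemma 2.** *With probability at least $1-CN^{-2}$,*

$$
\|M_0+(1+\Delta)P_{L^\perp}(aa^\top)\|\le C\eta\sqrt\ell .
$$

*Proof.* Let $k$ be the batch size. Rescaling $S_2$ does not change the candidates, so we take its divisor to be $k-2$. Condition on the hidden labels, on the event that both class proportions are within $C\eta$ of $1/2$. Then $S_2=S_w+\hat\mu\hat\mu^\top$, where $(k-2)S_w$ is Wishart with scale $\Sigma$ and $\hat\mu$ is a multiple of the difference of the class averages.

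Write $S_w^{-1}=\Omega^{1/2}(I+Z)\Omega^{1/2}$. The law of $Z$ is invariant under orthogonal conjugation. With the stated probability, $\|Z\|\le C\eta$ and $\|\Omega^{1/2}(\hat\mu-\mu)\|\le C\eta$. The Sherman–Morrison formula and (A.2) give

$$
\big\|K^{-1/2}(S_2^{-1}-S_w^{-1})K^{-1/2}+(1+\Delta)aa^\top\big\|_F\le C\eta .
$$

Define $\Psi(B)=P_{L^\perp}(K^{-1/2}\Omega^{1/2}B\Omega^{1/2}K^{-1/2})$. Then $\|\Psi\|\le C$, and $\Psi(I)=0$ by (2). It remains to bound $\|\Psi(Z_0)\|$, where $Z_0$ is the traceless part of $Z$.

We may replace $Z_0$ by $OZ_0O^\top$, with $O$ uniform on $SO(p)$ and independent of $Z_0$. For a unit vector $y$, the function

$$
O\mapsto y^\top\Psi(OZ_0O^\top)y=\langle OZ_0O^\top,\Psi^*(yy^\top)\rangle
$$

has mean zero and is $C\|Z_0\|$-Lipschitz in Frobenius norm. By concentration on $SO(p)$ [25], its modulus exceeds $x\|Z_0\|$ with probability at most $2e^{-cpx^2}$. Take $x=C\sqrt\ell$ and apply a union bound over a $1/4$-net of the sphere with at most $9^p$ points. $\square$

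We now show that, with probability at least $1-C/N$, some candidate $q$ satisfies

$$
|q^\top v|\ge cH^{-3}. \tag{A.3}
$$

Put $E=P_{L^\perp}(vv^\top)$, so that $v^\top Ev=\|E\|_F^2\le1$.

*Second moments.* Suppose that $\|E\|_F>1/(8H)$. The error in Lemma 2 is negligible, so $|v^\top M_0v|\ge2\theta$ with $\theta=cH^{-2}$, and $\|M_0\|\le C$. By Weyl's inequality, at most $C/\theta^2$ eigenvalues of $M_0$ have modulus larger than $\theta$. Their eigenvectors carry at least $\theta/C$ of the squared norm of $v$. One of them has $(q^\top v)^2\ge c\theta^3$, which proves (A.3).

Suppose from now on that $\|E\|_F\le1/(8H)$. Proposition 1 gives a filter for which $M=\Pi(vv^\top)$ satisfies

$$
cH^{-2}\le v^\top Mv\le\|M\|_F\le1.
$$

Let $C_1$ be a large constant.

*Few labels.* If $n^2\le b$ or $n\le C_1H^4\ell$, then $b^2\le(C_1H^4\ell)^2\tau_n(b)$. By (3), $\|\Pi\|\le1$ and $\|\Pi\|_F\le b$. Lemma 1 and (4) show that $\Pi\hat{\mathcal C}_3\Pi$ differs negligibly from the rank-one operator $B\mapsto\|a\|^4\langle M,B\rangle M$, whose norm is at least $cH^{-4}$. Eigenvector perturbation gives $|v^\top\hat Mv|\ge cH^{-2}$. Since $\|\hat M\|_F=1$, its eigenvectors $q_i$ satisfy

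$$
|v^\top\hat Mv|\le\Big\{\sum_i(q_i^\top v)^4\Big\}^{1/2}\le\max_i|q_i^\top v|.
$$

This proves (A.3).

*Many labels.* Suppose that $n^2>b$ and $n>C_1H^4\ell$. We have $u_i=(1+\zeta_i)a+g_i$, where $\zeta_i$ is an average of independent signs and $g_i$ is centered Gaussian with covariance at most $CI/n$. Outside an event of probability $CN^{-2}$, we have $|\zeta_i|\le1/2$ and $\|Mg_i\|\le C\sqrt{\ell/n}$. Hence

$$
v^\top Mu_i\ge cH^{-2},\qquad\|Mu_i\|\le C. \tag{A.4}
$$

Let $U(u)$ be the matrix with columns $B_ku$. By (3), $\mathcal A_i$ is $U(u_i)$ composed with a contraction, and

$$
\|U(a)\|\le C,\qquad\|U(a)\|_F^2\le Cb,\qquad\mathrm E\|U(g_i)\|_F^2\le Cb^2/n,
$$

$$
\|\mathrm E\,U(g_i)U(g_i)^\top\|\le Cb/n,\qquad\|\mathrm E\,U(g_i)^\top U(g_i)\|\le C/n.
$$

Put $\lambda=1+b/n$. Gaussian concentration gives $\|\mathcal A_i\|^2\le C\ell\lambda$ and $\|\mathcal A_i\|_F^2\le C\ell b\lambda$ with probability at least $1-CN^{-2}$. The maps $\mathcal A_i$ are independent of batch 3, so Lemma 1 yields

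$$
\big\|\mathcal A_1\hat{\mathcal C}_3\mathcal A_2^*-\|a\|^4(Mu_1)(Mu_2)^\top\big\|\le C\ell^4\big(\sqrt{b\lambda^2/N}+b\lambda/N\big).
$$

This is negligible because $b\lambda^2\le2b+2b^3/n^2\le2\{p+\tau_n(b)\}$. Singular vector perturbation and (A.4) prove (A.3) in this case too.

*Refinement.* There are at most $Cp^2$ candidates. Apply Lemma 1 with both maps equal to $B\mapsto q^\top Bq$. Every selection score then differs negligibly from $(a^\top q)^4$, so the selected vector satisfies (A.3) with a smaller constant.

Next apply Lemma 1 with the maps $B\mapsto Bq$ and $B\mapsto q^\top Bq$, whose Hilbert–Schmidt norms are at most $\sqrt p$ and $1$. The vector $\hat{\mathcal C}_5(qq^\top)q$ differs negligibly from $(a^\top q)^3a$. Thus $|q^\top v|\ge1/2$ after the first update. By the mean square bound in Lemma 1, the second update gives

$$
\mathrm E\min(\|q-v\|^2,\|q+v\|^2)\le Cp/N.
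$$

When this minimum is at most one, $u_3$ selects the wrong sign with probability at most $Ce^{-cn}$. Including all failure events, we obtain $\mathrm E\|\hat v-v\|^2\le Cp/N+Ce^{-cn}$.

Let $\vartheta$ be the angle between $\Sigma^{1/2}K^{1/2}\hat v$ and $\Sigma^{1/2}\beta$. By (A.2), $1-\cos\vartheta\le C(\|\hat v-v\|^2+\eta^2)$. For some $z$ with $|z|\le\|\Omega^{1/2}(\bar x-\mu_0)\|\le C\eta$,

$$
Q(\hat g)=\tfrac12\Phi(-\sqrt\Delta\cos\vartheta+z)+\tfrac12\Phi(-\sqrt\Delta\cos\vartheta-z)\le Q^*+C(1-\cos\vartheta+z^2).
$$

Taking expectations proves the theorem. $\square$

### A.3. Proof of Theorem 2

Take $\mu_0=0$ and $\Delta=\Delta_0$. It suffices to treat the terms $p$ and $\tau_n(h)$ separately.

*The term $p$.* We may assume $N\le p$. Let $\Sigma=I$, and let the coordinates of $\mu$ be independent and uniform on $\pm\rho$, where $\rho^2=\Delta/p$. Reveal all $N$ training labels, and put $t_j=\tanh(\rho\sum_iY_iX_{ij})$. Then $\mathrm Et_j^2\le CN/p$.

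Given the training data and $Y_0=\pm1$, the test point has density

$$
f_\pm(x)=\prod_j\{1\pm t_j\tanh(\rho x_j)\}f_0(x_j),
$$

where $f_0$ is the equal mixture of $\mathcal N(\pm\rho,1)$. The squared correlation of any score with $Y_0$ is at most

$$
\mathrm E\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\mathrm E\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le2\rho^2(1+\rho^2)\sum_j\mathrm Et_j^2\le CN/p.
$$

The second inequality uses subadditivity of the squared Hellinger distance and $(\sqrt{1+z}-\sqrt{1-z})^2\le2z^2$.

*A model on $t=h$ features.* Put $\gamma^2=\Delta/(1+\Delta)$. For a unit vector $v\in\mathbb R^t$, consider

$$
\mu=\gamma v,\qquad\Sigma=I-\gamma^2vv^\top,\qquad\Omega^v=I+\Delta vv^\top. \tag{A.5}
$$

Let $v$ be uniform on $\{\pm t^{-1/2}\}^t$. Replace each labeled $X_i$ by $Y_iX_i$. The observed labels are then independent of all remaining variables, and Jensen's inequality allows us to drop them.

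We use Theorem 2.2 of [22]. It states that, when the data are a random signal plus independent standard Gaussian noise,

$$
\operatorname{Corr}_D^2\le\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!,
$$

where $\kappa_\alpha$ is the joint cumulant of the target and the signal coordinates listed by the multi-index $\alpha$. Replacing the target by its conditional mean given the signal changes neither side. Cumulants involving the target are also unchanged when the independent noise is added.

In (A.5) we have $\Sigma\succeq(1+\Delta)^{-1}I$. After rescaling, the theorem gives

$$
\operatorname{Corr}_D^2\le\sum_{1\le|\alpha|\le D}(1+\Delta)^{|\alpha|}\kappa_\alpha^2, \tag{A.6}
$$

where $\kappa_\alpha$ is now the joint cumulant of $Y_0$ and $\alpha_{ij}$ copies of each $X_{ij}$. The rows of $\alpha$ are indexed by $0,\dots,N$ and its columns by the features.

Let $\psi(x)=\exp(x-x^2/2)$, and let $\psi_e,\psi_o$ be its even and odd parts. Their $k$th derivatives at zero have modulus at most $k!$, and $\psi_e(x)=1+O(x^4)$. With $y_i=\gamma\theta_i^\top v$, the moment generating function is

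$$
\mathrm E\exp\Big(zY_0+\sum_i\theta_i^\top X_i\Big)=\exp\Big(\sum_i\|\theta_i\|^2/2\Big)\,\mathcal M(z,\theta),
$$

$$
\mathcal M(z,\theta)=\mathrm E_v\Big[\{\psi_e(y_0)\cosh z+\psi_o(y_0)\sinh z\}\prod_{i=1}^n\psi(y_i)\prod_{i=n+1}^N\psi_e(y_i)\Big].
$$

For $k=|\alpha|$, it follows that

$$
\kappa_\alpha=\partial_z\partial_\theta^\alpha\ln\mathcal M(0)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\partial_B\mathcal M(0), \tag{A.7}
$$

where $\pi$ ranges over the partitions of the $k+1$ derivatives. Each product has modulus at most $k!\,t^{-k/2}$. There are at most $(k+1)^{k+1}\le(4k)^k$ partitions, so $|\kappa_\alpha|\le(4k^3)^kt^{-k/2}$.

Suppose that $\kappa_\alpha\ne0$, and that $\alpha$ uses $l$ labeled rows, $s$ unlabeled training rows and $w$ columns. Some product in (A.7) is nonzero. Hence row $0$ is used, each used unlabeled training row has sum at least four, and each column sum is even.

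In addition, the bipartite multigraph that $\alpha$ defines on its used rows and columns is connected. Otherwise, set to zero all $\theta_{ij}$ outside the support of $\alpha$. Since the coordinates of $v$ are independent, $\mathcal M$ factors over the components, and the mixed derivative of $\ln\mathcal M$ vanishes. The multigraph has $1+l+s+w$ vertices and $k$ edges. We conclude that

$$
k\ge1+l+4s,\qquad w\le k/2,\qquad w\le k-l-s. \tag{A.8}
$$

There are at most $n^lm^st^wk^{2k}$ such indices $\alpha$, and at most $k^3$ choices of $(l,s,w)$. The terms of degree $k$ in (A.6) therefore sum to at most

$$
(CD^8)^k\max_{l,s,w}\ n^lm^st^{w-k}. \tag{A.9}
$$

Put $\Lambda=\{\tau_n(t)/N\}^{1/6}$ and $r=\min\{\sqrt t,\ t/(\Lambda n)\}$. We may assume $\Lambda\ge1$. From $n\le N\le t^3/(n^2\Lambda^6)$ we get $t\ge\Lambda^2n$, so $r\ge\Lambda$. Also, $nr/t\le1/\Lambda$ and $tr^2\ge\Lambda^4N$. By (A.8),

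$$
n^lm^st^{w-k}\le n^lm^s\Big(\frac t{r^2}\Big)^{-l-s}r^{-k}=\Big(\frac{nr}t\Big)^l\Big(\frac m{tr^2}\Big)^sr^{-(k-l-4s)}\le\Lambda^{-k}.
$$

Summing over $k$, and using $\operatorname{Corr}_D\le1$ when the ratio of the series exceeds $1/2$, we obtain $\operatorname{Corr}_D^2\le CD^8/\Lambda$.

*Transfer to $\mathcal G$.* Let $V_1,\dots,V_t$ form a clique minor. In each $V_a$, choose a spanning tree with root $r_a$. For each pair $a<a'$, choose an edge from $i(a,a')\in V_a$ to $j(a,a')\in V_{a'}$.

For $\epsilon>0$, define invertible linear coordinates $(U,Z)$ on $\mathbb R^p$ as follows. Put $U_a=x_{r_a}$. Let $Z$ list the differences $(x_i-x_j)/\epsilon$ along tree edges, together with the features outside the sets $V_a$. Define $\Omega\in\mathbb S_{\mathcal G}$ by

$$
x^\top\Omega x=\|Z\|^2+\sum_a\Omega^v_{aa}x_{r_a}^2+2\sum_{a<a'}\Omega^v_{aa'}x_{i(a,a')}x_{j(a,a')}. \tag{A.10}
$$

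For $j\in V_a$, the difference $x_j-U_a$ is $\epsilon$ times a fixed linear function of $Z$. In the new coordinates, (A.10) therefore converges to $\|Z\|^2+U^\top\Omega^vU$ as $\epsilon\to0$. For small $\epsilon$ it is positive definite for each of the finitely many vectors $v$. Let $\mu$ have coordinates $(U,Z)=(\gamma v,0)$. Then $\mu^\top\Omega\mu=\Delta$ exactly, so we have a prior on $\mathcal P(\mathcal G)$.

In these coordinates, all moments converge to those of (A.5) with independent Gaussian features appended. By Jensen's inequality, such features do not increase $\operatorname{Corr}_D$. This quantity is invariant under the change of coordinates. It is also continuous in the moments at the limit, because the limiting data have a density and so the Gram matrix of the monomials is nonsingular. For small $\epsilon$, the bound thus holds with $C$ doubled. $\square$

### A.4. Proof of Theorem 3

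We may assume that $p$ is large. We use the theorem of Kostochka and Thomason [17,23]: a graph of average degree $x\ge2$ has a clique minor of order at least $cx/\sqrt{\ln x}$.

**Decomposable graphs.** A clique tree provides a clique whose removal leaves components with at most half of the vertices. Make this clique a root and recurse on the components. Every $R_s$ is a clique, so $b\le h$ and $H\le1+\log_2p$.

**Random graphs.** For an integer $x\ge1$, greedily choose a maximal subgraph of maximum degree at most $x$. Call $x$ successful if this subgraph has at most $x^2$ edges. In that case, the set $A$ of its vertices of degree $x$ has at most $2x$ elements, and the subgraph contains every edge that avoids $A$. The dissection with root $A$ and one child has $b^2\le p+4x^2$. We use the least successful $x$.

Write $\mathcal G=\mathcal G_1\cup\mathcal G_2$, where the two graphs are independent and $\mathcal G_2$ is Erdős–Rényi with edge probability $2\ln p/p$. With probability tending to one, $\mathcal G_2$ has a Hamilton path and at most $2p\ln p$ edges [5]. Let $t\ge0$ be the largest integer such that $\mathcal G_1$ has a subgraph $\mathcal F$ with $t^2$ edges and maximum degree at most $t$.

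The greedy construction succeeds for $\mathcal G_1$ at $t+1$. Hence at most $2(t+1)$ vertices meet all but $(t+1)^2+2p\ln p$ edges of $\mathcal G$. A subgraph of $\mathcal G$ of maximum degree $x$ therefore has at most $2(t+1)x+(t+1)^2+2p\ln p$ edges. It follows that $b\le C(t+\sqrt{p\ln p})$. It remains to show that $h\ge ct/\sqrt{\ln p}$ when $t\ge\sqrt p$.

Choose a directed Hamilton path of $\mathcal G_2$ uniformly. By symmetry, it orders the vertices uniformly and independently of $\mathcal G_1$. Cut it into $t$ segments whose lengths form an independent multinomial vector with equal probabilities. This colors the vertices independently and uniformly, and each nonempty color class is connected.

For two distinct colors, let $Z$ count the edges of $\mathcal F$ between them. Then $\mathrm EZ=2$. Identical, disjoint and adjacent pairs of edges contribute at most $2$, $4$ and $4$ to $\mathrm EZ^2$. Thus $\Pr(Z>0)\ge2/5$.

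Recoloring a vertex changes the number of joined pairs of colors by at most its degree in $\mathcal F$. The squared degrees sum to at most $2t^3$. By the bounded differences inequality, at least $ct^2$ pairs are joined with probability at least $1-e^{-ct}$. Contracting the color classes and applying the Kostochka–Thomason theorem proves the claim.

**Pathway graphs.** We may assume that $d\le p$, and we treat connected components separately. Form a bipartite network whose nodes are the modules and the pathways. Join a module $u$ of size $k_u$ to each of its pathways by an edge of capacity $k_u$. For a set $U$ of nodes, let $\partial U$ be the total capacity of the edges leaving $U$.

We use Räcke's decomposition [21], in the polynomial-time form of [4]. It is a tree of node sets, called clusters, of height $O(\ln p)$. The root is the whole network, the children of a cluster partition it, and the leaves are singletons. Suppose that demands between pairs of nodes are given, and that the total demand separated by each cluster $U$ is at most $\partial U$. Then the demands can be routed fractionally with edge loads at most $\chi$ times the capacities, where $1\le\chi\le C(\ln p)^4$.

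For a nonsingleton cluster $U_0$, let $t(U_0)^2$ be the minimum of $\sum_U(\partial U)^2$ over partitions of $U_0$ into proper subclusters. An optimal partition can be found by dynamic programming. We first construct a dissection with $b\le\max t(U_0)$, and then bound each $t(U_0)$ by constructing a minor.

*The dissection.* Start at the root. At a cluster $U_0$, take an optimal partition. Assign to this node all still unassigned modules that are incident to an edge between different parts. Then recurse on the nonsingleton parts.

When a cluster is reached, it contains all pathways of its unassigned modules. Hence every module is eventually assigned, and modules sharing a pathway are assigned to nested clusters. We obtain a dissection of height $O(\ln p)$.

Consider an edge of the torso at $U_0$, and a path in $\mathcal G$ that realizes it. Each interior module has all its pathways in one part. The pathways used along the path therefore lie in a single part $U$. Both end modules are incident to edges leaving $U$, and such modules contain at most $\partial U$ features in total. Counting vertices as well, the torso has size at most $\sum_U(\partial U)^2=t(U_0)^2$.

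*The minor.* Fix $U_0$ and put $t=t(U_0)$. By the max-flow min-cut theorem on the cluster tree, there is a measure $\phi$ on $U_0$ of mass $t^2$ with $\phi(U)\le(\partial U)^2$ for all proper subclusters. Define $r(U_0)=t$ and $r(U)=\min\{r(U^+),\partial U\}$, where $U^+$ is the parent of $U$. Then $\phi(U)\le r(U)^2$.

We use percolation on the tree, as in [12,19]. Keep $U_0$, and keep each child $U$ of a kept cluster independently with probability $r(U)/r(U^+)$. Thus $U$ is kept with probability $r(U)/t$. Let $\Xi$ be the set of network nodes whose singletons are kept. For an independent copy $\Xi'$, put

$$
Z=\sum_{x\in\Xi\cap\Xi'}\phi(x)\,t^2/r(x)^2.
$$

Then $\mathrm EZ=t^2$. Grouping pairs of nodes by their smallest common cluster gives

$$
\mathrm EZ^2\le t^2\sum_U\frac{\phi(U)^2}{r(U)^2}\le t^2\sum_U\phi(U)\le Ct^4\ln p.
$$

Hence $\Xi$ and $\Xi'$ intersect with probability at least $c/\ln p$.

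List $\Xi$ in depth-first order, and place a unit demand between consecutive elements. The expected demand separated by a proper subcluster $U$ is at most $2r(U)/t\le2\partial U/t$. No other cluster separates any demand. Route the expected demands, and join consecutive elements of $\Xi$ by paths sampled from this routing. If $\Xi$ is a single node, use instead one incident edge, chosen proportionally to capacity.

When $\Xi$ is nonempty, this gives a connected subnetwork that contains $\Xi$ and has an edge. An edge of capacity $k_u$ is used with probability at most $(2\chi+2)k_u/t$. Therefore module $u$ is used with probability at most $4d\chi k_u/t$.

Take $q=\lfloor t/(400d\chi)\rfloor$ independent subnetworks. We may assume $q\ge2$, since otherwise the desired bound on $t$ already holds. By Chernoff's inequality, module $u$ is used more than $k_u$ times with probability at most $(e/100)^{k_u}\le p^{-3}$. Hence there is an outcome in which no module is overused and at least $cq^2/\ln p$ pairs of subnetworks intersect.

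Give each subnetwork its own feature in each module that it uses. The resulting nonempty feature sets are disjoint and connected in $\mathcal G$. Two of them are adjacent whenever their subnetworks share a module or a pathway. Thus $\mathcal G$ has a minor of average degree at least $cq/\ln p$, and $h\ge cq/(\ln p)^{3/2}$. This gives $t\le Cd(\ln p)^6h$. $\square$

### A.5. Proof of Theorem 4

Put $q=\lfloor(pd)^{1/3}/2\rfloor\ge1$ and $t=q^2$. In (A.5), let $v$ be uniform among the vectors with exactly $q$ nonzero entries, each equal to $\pm q^{-1/2}$.

A monomial of degree $k$ in $w$ distinct coordinates of $v$ has mean of modulus at most $(q/t)^wq^{-k/2}=q^{-w-k/2}$. By (A.7), $|\kappa_\alpha|\le(4k^3)^kq^{-w-k/2}$. The inequality $k\ge1+l+4s$ still holds for nonzero cumulants, since its proof did not use independence of the coordinates of $v$.

Put $\Lambda=q/\max(n,m^{1/4})\le q$. The quantity maximized in (A.9) becomes

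$$
n^lm^st^wq^{-2w-k}=n^lm^sq^{-k}\le\Lambda^{-k}.
$$

Hence $\operatorname{Corr}_D^2\le CD^8/\Lambda$ in the model on $t$ features.

For the transfer, fix $t$ disjoint paths with $\lceil q/(d-2)\rceil$ vertices each. They fit among the $p$ features, because $q^3/(d-2)+q^2\le3p/8+p/4$. For each $v$, add one edge between each pair of the $q$ paths indexed by its support. Distribute the ends so that every vertex receives at most $d-2$ new edges. The resulting graph has maximum degree at most $d$, and it contains all edges required by (A.10). The coordinates $(U,Z)$ depend only on the fixed paths, so the limiting argument of Section A.3 applies unchanged. $\square$

## References

[1] E. Aigner-Horev, D. Hefetz, M. Krivelevich, Minors, connectivity, and diameter in randomly perturbed sparse graphs, 2022, arXiv:2212.07192. (This work and [11] use random edges to build clique minors, as we do in Section A.4.)

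[2] E. Azar, B. Nadler, Semi-supervised sparse Gaussian classification: Provable benefits of unlabeled data, 2024, arXiv:2409.03335.

[3] M. Azizyan, A. Singh, L. Wasserman, Efficient sparse clustering of high-dimensional non-spherical Gaussian mixtures, in: Proc. AISTATS, 2015.

[4] M. Bienkowski, M. Korzeniowski, H. Räcke, A practical algorithm for constructing oblivious routing schemes, in: Proc. SPAA, 2003.

[5] B. Bollobás, Random Graphs, second ed., Cambridge University Press, 2001.

[6] T. Cai, W. Liu, A direct estimation approach to sparse linear discriminant analysis, J. Amer. Statist. Assoc. 106 (2011) 1566–1577.

[7] T.T. Cai, J. Ma, L. Zhang, CHIME: Clustering of high-dimensional Gaussian mixtures with EM algorithm and its optimality, Ann. Statist. 47 (2019) 1234–1267.

[8] J.-F. Cardoso, A. Souloumiac, Blind beamforming for non-Gaussian signals, IEE Proc. F 140 (1993) 362–370.

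[9] D. Davis, M. Díaz, K. Wang, Clustering a mixture of Gaussians with unknown covariance, 2021, arXiv:2110.01602.

[10] Y. Fan, J. Jin, Z. Yao, Optimal classification in sparse Gaussian graphic model, Ann. Statist. 41 (2013) 2537–2571.

[11] N. Fountoulakis, D. Kühn, D. Osthus, The order of the largest complete minor in a random graph, Random Structures Algorithms 33 (2008) 127–141.

[12] N. Garg, G. Konjevod, R. Ravi, A polylogarithmic approximation algorithm for the group Steiner tree problem, J. Algorithms 37 (2000) 66–84.

[13] A. George, Nested dissection of a regular finite element mesh, SIAM J. Numer. Anal. 10 (1973) 345–363.

[14] A. Hyvärinen, E. Oja, A fast fixed-point algorithm for independent component analysis, Neural Comput. 9 (1997) 1483–1492.

[15] H. Jia, A. Vijayaraghavan, Low-degree method fails to predict robust subspace recovery, 2026, arXiv:2603.02594.

[16] J.A. Kelner, F. Koehler, R. Meka, D. Rohatgi, On the power of preconditioning in sparse linear regression, 2021, arXiv:2106.09207.

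[17] A.V. Kostochka, Lower bound of the Hadwiger number of graphs by their average degree, Combinatorica 4 (1984) 307–316.

[18] J. Liu, G. Yu, Y. Liu, Graph-based sparse linear discriminant analysis for high-dimensional classification, J. Multivariate Anal. 171 (2019) 250–269.

[19] R. Lyons, Random walks, capacity and percolation on trees, Ann. Probab. 20 (1992) 2043–2088.

[20] Q. Mai, H. Zou, M. Yuan, A direct approach to sparse discriminant analysis in ultra-high dimensions, Biometrika 99 (2012) 29–42.

[21] H. Räcke, Minimizing congestion in general networks, in: Proc. FOCS, 2002.

[22] T. Schramm, A.S. Wein, Computational barriers to estimation from low-degree polynomials, Ann. Statist. 50 (2022) 1833–1858.

[23] A. Thomason, An extremal function for contractions of graphs, Math. Proc. Cambridge Philos. Soc. 95 (1984) 261–265.

[24] J.A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389–434.

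[25] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[26] N. Verzelen, E. Arias-Castro, Detection and feature selection in sparse mixture models, Ann. Statist. 45 (2017) 1920–1950.

[27] I. Zadik, M.J. Song, A.S. Wein, J. Bruna, Lattice-based methods surpass sum-of-squares in clustering, in: Proc. COLT, 2022.
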